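# Camera Motion from Dense Correspondences with Correlated Errors: Consistency, Sharp Rates and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense matching places more and more correspondences in the same image, and neighbouring matches have correlated errors. We study what can then be learned about the relative pose of two calibrated cameras. The $m$ points of the first image form an exact pixel grid. The errors in the second image are dominated by a Matérn field with spectral decay $|\omega|^{-2s}$, $s>1$, plus white noise of level $\sigma$. They may be biased, anisotropic, nonstationary and non-Gaussian. Least squares need not converge, and for sufficiently smooth scenes no estimator does.

We show that occluding contours restore consistency in a piecewise Lipschitz scene, provided they do not all lie on one conic. A closed-form estimator running in $O(m)$ time recovers both rotation and translation direction, up to an eightfold symmetry. The one exception is the rotation under exactly lateral motion, which no estimator can recover. For $s\ge3/2$ the estimator has the optimal rate for every direction of motion. For oblique motion this rate is $(\sigma m^{-1/2}+m^{-s/2})^{1-1/(2s)}$, which can be faster than $m^{-1/2}$. For Gaussian Matérn noise of known correlation and every $s>1$, a fixed number of Gauss–Newton-type steps attains the Cramér–Rao bound. This last result assumes oblique motion, an epipole outside the first image, and a coarse prior that resolves the symmetry.

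## 1 Introduction

Camera motion estimation (CME) recovers a rotation $R$ and a unit translation $t$ from matched points in two images. Zeng et al. [1] proposed judging CME algorithms by their behaviour as the number $m$ of matches grows. They compute a consistent estimate from an eigenvector and refine it by one Gauss–Newton (GN) step, aiming at the Cramér–Rao bound (CRB). They motivate this regime by dense correspondences.

Their analysis assumes independent errors, and dense matching is where that assumption is least plausible. The image does not grow with $m$. Neighbouring matches come from overlapping patches and are regularized together. A smooth error field does not average out, and it can imitate the image motion caused by a change of pose. It is therefore unclear whether additional matches help at all.

They do help when the scene has depth discontinuities. The jump of the correspondence field across an occluding contour is parallel to the epipolar line. A continuous error hides the position of that line, but leaves its direction visible. For calibrated cameras, we show that these directions generically determine all five parameters of the motion, including the rotation.

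The contributions are as follows. Assumptions 1–3 in Section 4 specify the scene and the noise.

1. We prove that the top two rows of the essential matrix determine any nonlateral pose up to eight symmetries, and we find the sharp stability of this reconstruction (Theorem 1).
2. We give a linear-time estimator of those rows. It needs only a tail bound on linear functionals of the errors (Theorem 2).
3. For Gaussian Matérn noise with known correlation, we refine the estimate so that it attains the CRB and is locally asymptotically minimax. Here the motion is oblique, the first epipole lies outside the image, and the symmetry is resolved by prior knowledge (Theorem 3).
4. We prove a lower bound for every scene. It matches Theorem 2 when $s\ge3/2$, and it excludes consistency when the inverse depth lies in the Sobolev space $H^s$ (Theorem 4).

Put
$$\delta=(\sigma m^{-1/2}+m^{-s/2})^{1-1/(2s)}. \tag{1}$$
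For $s\ge3/2$, the optimal errors modulo the symmetries have the following orders. The direction of motion is measured against the optical axis of the second camera.

| Motion | Translation | Rotation |
|---|---|---|
| Oblique, $0<\lvert t_3\rvert<1$ | $\delta$ | $\delta$ |
| Axial, $\lvert t_3\rvert=1$ | $\sqrt\delta$ | $\sqrt\delta$ |
| Lateral, $t_3=0$ | $\delta$ | no convergence |

The theorems also give the transitions between these rows. For fixed $\sigma>0$ we have $\delta\asymp m^{-1/2+1/(4s)}$. For $\sigma=0$ we have $\delta=m^{-(2s-1)/4}$.

Section 2 reviews earlier work. Sections 3 and 4 set up the problem. Sections 5 and 6 present the two stages of the estimator, and Section 7 gives the lower bounds. The proofs are in the appendices.

## 2 Related Work

Most statistical analyses of CME treat different matches as independent. Kukush, Markovsky and Van Huffel [3] obtain a consistent fundamental matrix by correcting the eight-point moment matrix. Leedan and Meer [4] allow a separate covariance for each point. Zhang and Tomasi [5] study consistency for instantaneous motion. Our measurement equation and two-stage design follow [1]. Daniilidis and Spetsakis [6] discuss correlated noise within a sensitivity analysis.

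The use of depth discontinuities is classical. Longuet-Higgins and Prazdny [7] and Rieger and Lawton [8] subtract nearby flow vectors to cancel the rotation and locate the heading. Jepson and Heeger [9] cancel it with weights orthogonal to low-degree polynomials, and Lawn and Cipolla [10] use affine motion parallax. We borrow this differencing idea. In those methods the rotation is subsequently read from the smooth part of the flow, which in our setting stays corrupted for all $m$. We recover it from the parallax directions themselves.

Sampling a fixed region ever more densely is called infill asymptotics in spatial statistics [11]. Some parameters then have no consistent estimator [12], and the behaviour of a regression coefficient depends on how rough its covariate is relative to the noise [13]. Our lower bound uses this principle. In CME, however, the rough covariate is the unobserved depth map, and the pose enters nonlinearly. We also use soft thresholding [14] and Le Cam's discretization of preliminary estimates [15].

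We know of no earlier consistency theorem, optimal rate or efficiency result for relative pose under infill sampling with correlated errors.

## 3 Preliminaries

### 3.1 Notations

For $y\in\mathbb R^2$, let $\tilde y=(y^\top,1)^\top$. Let $W=[I_2\ \ 0]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a quadratic polynomial $q(y)=\tilde y^\top A\tilde y$ with $A$ symmetric, $\|q\|$ is the Frobenius norm of $A$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $m$.

The first image is a closed square $\Omega$, taken to have unit side. Its $m$ pixel centres $y_i$ have dyadic spacing $h=m^{-1/2}$. We identify a function on $\Omega$ with its values at the pixel centres. Products of functions are pointwise.

### 3.2 Correlated noise

Fix $s>1$, $\kappa>0$ and an integer $L\ge s$. Let $\sigma\ge0$ be bounded, possibly depending on $m$. Let $\Lambda$ be the Fourier multiplier $(\kappa^2+|\omega|^2)^{1/2}$ on $\mathbb R^2$, and put $\|u\|_{H^r}=\|\Lambda^ru\|_{L^2}$. The reference covariance matrix $K$ is defined by
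$$a^\top Ka=\|\mu_a\|_{H^{-s}}^2+\sigma^2|a|^2,\qquad \mu_a=\sum_i a_i\,\mathrm{Dirac}_{y_i}.$$
This is a Matérn covariance plus white noise. The exponential covariance corresponds to $s=3/2$.

Write $\langle g,g'\rangle_*=g^\top K^{-1}g'$. By duality,
$$\|g\|_*^2=\min\{\|u\|_{H^s}^2+|x|^2:\ g_i=u(y_i)+\sigma x_i\}. \tag{2}$$
The minimum is attained at $u=\Lambda^{-2s}\mu_a$ and $x=\sigma a$, where $a=K^{-1}g$. For vector-valued $g$, squared norms are summed over the components.

The two noise components balance at a dyadic length $\ell\ge h$ with
$$\ell\asymp(\sigma h+h^s)^{1/s}.$$
Put $\eta=\ell^{s-1}+\sigma h/\ell$. Then $\eta\asymp\ell^{s-1}$ and $\delta\asymp\eta\sqrt\ell$.

### 3.3 Poses and the essential matrix

A pose is $\theta=(R,t)\in\mathrm{SO}(3)\times S^2$. Its essential matrix is $E=t^\wedge R$, where $t^\wedge x=t\times x$. Put $t_\perp=Wt$ and $N=WE$. Then
$$NN^\top=I_2-t_\perp t_\perp^\top, \tag{3}$$
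so $N$ has singular values $1$ and $|t_3|$.

Let $Q=\mathrm{diag}(-1,-1,1)$. The three maps sending $(R,t)$ to
$$(R,-t),\qquad ((2tt^\top-I)R,\,t),\qquad (QR,Qt) \tag{4}$$
are commuting involutions, and each sends $N$ to $-N$. They generate the *orbit* of $\theta$, which has at most eight members. The first two give the usual fourfold ambiguity [2]. The third is a half-turn of the second camera about its optical axis. Within an orbit, the signs of $t_\perp$, $t_3$ and $N$ can be chosen independently.

## 4 Problem Formulation

Define
$$\rho(y)=(R\tilde y)_3,\qquad H(y)=\frac{WR\tilde y}{\rho(y)},\qquad d(y)=t_\perp-t_3H(y).$$
In [1], the exact match of $y$ is $(WR\tilde y+kt_\perp)/(\rho+kt_3)$, where $k$ is the baseline divided by the depth in the first camera. Set $p=k/(\rho+kt_3)$, which is the baseline divided by the depth in the second camera. The measurement equation becomes
$$z(y_i)=z^o(y_i)+\varepsilon(y_i),\qquad z^o=H+p\,d. \tag{5}$$
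Both the pose and the function $p$ are unknown.

**Assumption 1 (visibility).** We have $\rho>0$ on $\Omega$. The function $p$ is bounded, $\inf p>0$, and $\sup(pt_3)<1$.

These inequalities place the scene in front of both cameras.

**Assumption 2 (occluding contours).** There is a finite union $\Gamma$ of compact regular $C^1$ arcs such that $p$ is locally Lipschitz on $\Omega\setminus\Gamma$, with a uniform constant. Moreover, $\Gamma$ contains a finite union $\Gamma_0$ of compact subarcs, interior to $\Omega$, such that:

- near each point of $\Gamma_0$, the set $\Gamma$ is a single $C^1$ curve across which $p$ has a nonzero jump;
- no nonzero polynomial of degree at most two vanishes on $\Gamma_0$.

One triangular object in front of a Lipschitz background is enough. The contours are not given to the estimator.

**Assumption 3 (dominated errors).** There is a constant $C_0$ such that, for all $a\in\mathbb R^{2m}$ and $x\ge0$,
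$$P\Big(|a^\top\varepsilon|>C_0\,x\sqrt{a^\top(K\otimes I_2)a}\Big)\le2e^{-x^2}.$$

This covers centred Gaussian errors with covariance $\lesssim K\otimes I_2$. It also covers any fixed deterministic distortion in $H^s$, independent centred sub-Gaussian errors of size $O(\sigma)$, and sums of these. We call $\varepsilon\sim\mathcal N(0,K\otimes I_2)$ the *reference noise*.

**Remark 1 (least squares is inconsistent).** Take the reference noise with $\sigma=0$. Let $z'$ be the exact correspondence field of another pose $\theta'$ and a piecewise Lipschitz scene. Choose the scene so that only multiples of $E'$ satisfy its epipolar equations almost everywhere.

Given $x>0$, there is a smooth $u$ with $\|z^o+u-z'\|_{L^2(\Omega)}<x$. The law of the Matérn field gives positive mass to every uniform neighbourhood of $u$. Hence, with probability bounded away from zero, the data lie within root mean square distance $3x$ of $z'$ for all large $m$.

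On that event, any pose that fits the data at least as well as $\theta'$ has epipolar residual $O(x)$ on $z'$. This holds for both the algebraic and the reprojection criterion. Its essential matrix is therefore within $O(x)$ of $\pm E'$, which for small $x$ excludes the true one.

## 5 Consistent Estimator Design

### 5.1 The pose from epipolar directions

Let $G(\alpha)$ be the rotation by $\alpha$ about a unit axis $(k_1,k_2,0)^\top$, and put $\mathbf k=(k_1,k_2)^\top$. Every pose with $t_3\ge0$ can be written as $t=G(\alpha)e_3$, $R=G(\alpha)R_0$, with $0\le\alpha\le\pi/2$. Then
$$N=\big[\mathbf k\mathbf k^\top+\cos\alpha\,(I_2-\mathbf k\mathbf k^\top)\big]\,We_3^\wedge R_0. \tag{6}$$
This is a polar decomposition. Conversely, take any nonzero $2\times3$ matrix and scale it to operator norm one. Its symmetric polar factor gives $\mathbf k$ and $\alpha$. Its factor with orthonormal rows gives two rows of $R_0$, and hence $R_0$. Thus every such matrix yields a pose in closed form.

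For $M\in\mathbb R^{2\times3}$, let $q_M(y)=\det[N\tilde y,\ M\tilde y]$. Direct calculation gives
$$(M\tilde y)^\top d(y)=q_M(y)/\rho(y). \tag{7}$$
So $q_M$ measures how far $M\tilde y$ is from being normal to the true epipolar line. Define
$$\Delta_t(x)=\frac{x}{|t_\perp|+\sqrt x},\qquad \Delta_R(x)=\frac{\Delta_t(x)}{|t_3|+x}.$$

**Theorem 1.** *Let $\theta,\theta'$ be poses with matrices $N,N'$, and suppose that $\|q_{N'}\|\le x$ with $0<x\le1$. Then some member $(R,t)$ of the orbit of $\theta$ satisfies*
$$|t'-t|\le C\Delta_t(x),\qquad \|R'-R\|\le C\Delta_R(x),$$
*where $C$ is an absolute constant.*

The proof is in Appendix B.

### 5.2 Differencing, thresholding and a singular vector

Partition the image into square blocks of side $\ell$. An index $\lambda$ denotes $L+1$ consecutive blocks in a row or a column, and $y_\lambda$ is the centre of their union. For a function $g$, let $[g]_\lambda$ be the $L$-th difference of its means over these blocks.

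The epipolar constraint reads $z^{o\top}N\tilde y=-(E\tilde y)_3$. Its right side is affine in $y$. Therefore
$$[z^{o\top}N\tilde y]_\lambda=0\quad\text{for every }\lambda. \tag{8}$$
Differencing suppresses the smooth part of the noise and keeps (8) exact.

To select the informative equations, put $\tau=1/\log m$ and $T(x)=(1-\tau/|x|)_+\,x$, with $T(0)=0$. Let $\phi(y)\in\mathbb R^{10}$ list the monomials of degree at most three. Define the linear map
$$B(M)=\sum_\lambda\big(\phi(y_\lambda)\otimes T([z]_\lambda)\big)\,[z^\top M\tilde y]_\lambda\ \in\mathbb R^{20}.$$

**Algorithm 1.**

1. Compute the block means and differences of the six fields $\tilde y\otimes z$.
2. Assemble the $20\times6$ matrix of $B$.
3. Let $\hat M$ minimize $|B(M)|$ subject to $\|M\|_{\rm F}=1$.
4. Recover $(\hat R,\hat t)$ from $\hat M$ through (6).

The cost is $O(m)$ operations and two matrix decompositions of fixed size.

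**Theorem 2.** *Under Assumptions 1–3, some member $(R,t)$ of the true orbit satisfies*
$$|\hat t-t|=O_p\big(\Delta_t(\delta+\eta^2)\big),\qquad \|\hat R-R\|=O_p\big(\Delta_R(\delta+\eta^2)\big).$$
*For $s\ge3/2$ we have $\delta+\eta^2\asymp\delta$. For a given $p$, the bounds are uniform over compact sets of poses satisfying Assumption 1 and over all errors with the same $C_0$.*

The proof is in Appendix C.

**Remark 2.** Consistency requires no knowledge of $s$ or $\sigma$. The proof gives the same bounds with $\eta\sqrt\ell+\eta^2$ in place of $\delta+\eta^2$, whenever $\ell$ and $\eta$ decay polynomially in $m$. Assumption 3 for one value of $s$ implies it for all smaller values above one. One may therefore always take $L=2$ and $\ell\asymp m^{-1/4}$.

## 6 Gauss–Newton Refinement

Now assume the reference noise. An unknown constant factor in its covariance is harmless, because it cancels in the iteration below.

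Suppose that $d\neq0$ on $\Omega$, which means that the first epipole lies outside the image. Work in a fixed chart around the true pose $\theta^o$, and let $\partial$ denote differentiation in its five coordinates. Define the unit normal and tangent of the epipolar line, and the corresponding components of the data:
$$n_\theta=\frac{N_\theta\tilde y}{|N_\theta\tilde y|},\qquad v_\theta=\frac{d_\theta}{|d_\theta|},\qquad r_\theta=n_\theta^\top(z-H_\theta),\qquad w_\theta=v_\theta^\top(z-H_\theta).$$
There is a smooth row vector $b_\theta(y)\in\mathbb R^{1\times5}$ with $\partial n_\theta=v_\theta b_\theta$. Hence
$$\partial r_\theta=w_\theta b_\theta-n_\theta^\top\partial H_\theta. \tag{9}$$

An ordinary weighted GN step would use $\partial r_\theta$ twice, and noise from the whole image would enter its normal matrix. We replace one copy by a version concentrated near the contours.

For a dyadic length $r\ge h$, let $A_rg$ be the step function of block means of $g$ at scale $r$. Let
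$$S_rg=\sum_J\chi_J\,\mathrm{mean}_J(g),$$
where $J$ runs over the blocks of side $r$. Here $\{\chi_J\}$ is a smooth nonnegative partition of unity on $\Omega$. Each $\chi_J$ is supported within distance $r$ of $J$ and has $j$-th derivatives $O(r^{-j})$.

Let $\ell_-$ be the largest dyadic number not exceeding $\max(h,\ell/\log m)$, and choose a dyadic $\ell_+\asymp\ell\log m$. Put
$$\mathcal Tg=T\big(A_{\ell_-}(g-S_{\ell_+}g)\big),\qquad Z_\theta=(\mathcal Tw_\theta)\,b_\theta.$$
One refinement step is
$$\theta^+=\theta-\langle Z_\theta,\partial r_\theta\rangle_*^{-1}\langle Z_\theta,r_\theta\rangle_*. \tag{10}$$
Before each step, round $\theta$ to a lattice of mesh $m^{-s}$. A step solves five linear systems with matrix $K$. We do not claim linear time for this stage.

Let $F$ be the Fisher information for the pose when every pixel has its own unknown depth. Thus $F^{-1}$ is the CRB.

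**Theorem 3.** *Let Assumptions 1 and 2 hold with the reference noise, for any $s>1$. Suppose that $0<|t_3|<1$ and $d\ne0$ on $\Omega$. Suppose also that a small neighbourhood of $\theta^o$ is known whose closure contains no other member of its orbit. Start from the member of the orbit of Algorithm 1's output in that neighbourhood. Let $\hat\theta$ be the result of $\lceil1/(4s-4)\rceil$ steps (10).*

*(a) We have $F\asymp\delta^{-2}I_5$ and*
$$F^{1/2}(\hat\theta-\theta^o)\ \Rightarrow\ \mathcal N(0,I_5).$$

*(b) Consider the submodel in which only the pose varies and the parallax length $p|d|$ is fixed and known at every pixel. For every estimator $\check\theta$ and every bounded, continuous, symmetric, quasiconvex loss $\mathcal L\ge0$,*
$$\lim_{c\to\infty}\liminf_{m\to\infty}\sup_{|\theta-\theta^o|\le c\delta}\mathbb E_\theta\,\mathcal L\big(F^{1/2}(\check\theta-\theta)\big)\ \ge\ \mathbb E\,\mathcal L(\mathcal N(0,I_5)).$$
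*Equality holds for $\hat\theta$.*

The proof is in Appendix D. A single step suffices when $s\ge5/4$. Part (b) shows that the $m$ unknown parallax lengths cost nothing asymptotically.

## 7 Lower Bounds

The next theorem does not require Assumption 2.

**Theorem 4.** *Let Assumption 1 hold with the reference noise.*

*(a) Let $0<x\le1$ and $x\|p\|_*\le C_1$. There are two alternative pairs $(\theta',p')$ satisfying Assumption 1, each with a data law within total variation $1/2$ of the true law, such that:*

- *for the first, the translations in the orbits of $\theta$ and $\theta'$ are at least $c\Delta_t(x)$ apart;*
- *for the second, the rotations in the two orbits are at least $c\Delta_R(x)$ apart.*

*The constant $c>0$ depends only on $C_1$, $s$, $\kappa$, $\Omega$ and the bounds in Assumption 1. Each $p'$ is a smooth positive multiple of $p$.*

*(b) There is a scene with pose $(QR,Qt)$ that no test can distinguish from $(\theta,p)$ with both error probabilities tending to zero.*

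*All these alternatives satisfy Assumption 2 if $p$ does.*

The proof is in Appendix E. By (a), every estimator errs by at least half the stated separation, with probability at least $1/4$, at the truth or at the alternative. There are three consequences.

- Under Assumption 2, Lemma 1(c) below gives $\|p\|_*\lesssim1/\delta$. Taking $x=\delta$ shows that Theorem 2 is rate optimal for $s\ge3/2$.
- If $p$ is the restriction of an $H^s$ function, we may take $x=1$. Then neither rotation nor translation can be estimated consistently.
- If $t_3=0$, then $\Delta_R\asymp1$. The rotation cannot be estimated consistently, whatever the scene.

Part (b) explains why Theorem 3 needs outside information to choose a member of the orbit.

## 8 Conclusion

Under correlated matching errors, occluding contours supply information about camera motion that keeps growing with the number of matches. For nonlateral motion it determines the full relative pose up to a finite symmetry. A linear-time estimator uses it at the optimal rate when $s\ge3/2$. Under the conditions of Theorem 3, a refinement attains the CRB for every $s>1$.

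Some questions remain. For $1<s<3/2$, our upper and lower bounds match only in the setting of Theorem 3. Efficiency with an unknown correlation is not treated. Assumption 3 also excludes errors that themselves jump across the contours in the direction normal to the epipolar lines. We have not tested how well particular matchers satisfy it.

## Appendix A: Auxiliary Estimates

**Lemma 1.**

*(a) If $\varphi$ is smooth near $\Omega$, multiplication by $\varphi$ has norm $O(\|\varphi\|_{C^L})$ for $\|\cdot\|_*$ and for $(a^\top Ka)^{1/2}$.*

*(b) For every $g$, $\ \|g\|_*^2\lesssim\ell^{-2s}m^{-1}\sum_ig_i^2$.*

*(c) Let $g$ be bounded and uniformly locally Lipschitz off $\Gamma$. Then $\|S_rg\|_*^2\lesssim r^{1-2s}$ for $h\le r\le1$, and $\|g\|_*\lesssim1/\delta$.*

*(d) If $a^\top g=\sum_\lambda x_\lambda[g]_\lambda$ for all $g$, then $a^\top Ka\lesssim\eta^2|x|^2$. Consequently $\sum_\lambda[g]_\lambda^2\lesssim\eta^2\|g\|_*^2$.*

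*Proof.* (a) Extend $\varphi$ with compact support. Multiplication by it is bounded on $H^{\pm s}$ and on $\mathbb R^m$. Apply (2) and the definition of $K$.

(b) In (2), choose either $u=0$ or an interpolant made of disjoint bumps of width $h$. These choices bound $\|g\|_*^2$ by the mean square of $g$ times $(\sigma h)^{-2}$ and $Ch^{-2s}$ respectively. The smaller factor is $\asymp\ell^{-2s}$.

(c) The $O(r)$-neighbourhood of $\Gamma$ has area $O(r)$. For $j\ge1$, the $j$-th derivatives of $S_rg$ are $O(r^{-j})$ there and $O(r^{1-j})$ elsewhere. Hence $\|S_rg\|_{H^j(\Omega)}^2\lesssim r^{1-2j}$. Sobolev extension and interpolation give the first claim. The mean square of $g-S_\ell g$ is $O(\ell)$, so (b) gives the second.

(d) Each pixel enters $O(1)$ differences, with weights $O(h^2/\ell^2)$. Therefore $|a|^2\lesssim(h/\ell)^2|x|^2$.

For the Matérn part, treat rows and columns separately. We have
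$$|\hat\mu_a(\omega)|\lesssim|\hat x(\ell\omega)|\min(1,|\ell\omega|^L),$$
where $\hat x$ is the trigonometric polynomial with coefficients $x_\lambda$. It follows that
$$\|\mu_a\|_{H^{-s}}^2\lesssim\ell^{2s-2}\int|\hat x(\omega)|^2\min(1,|\omega|^{2L})\,|\omega|^{-2s}\,d\omega\lesssim\ell^{2s-2}|x|^2.$$
The last step holds because the periodization of the weight is bounded when $L\ge s>1$. The final claim follows from $|a^\top g|\le(a^\top Ka)^{1/2}\|g\|_*$. ∎

Let $\mathcal E$ be the set of indices $\lambda$ whose closed blocks meet $\Gamma$. Then $|\mathcal E|=O(1/\ell)$. Put $c_\lambda=[p]_\lambda$. For smooth $\varphi$,
$$[\varphi p]_\lambda=\varphi(y_\lambda)c_\lambda+O(\ell\|\varphi\|_{C^1}). \tag{11}$$

**Lemma 2.** *Under Assumptions 1 and 2, for small $\ell$ and every quadratic polynomial $q$,*
$$\ell\sum_{\lambda\in\mathcal E}c_\lambda^2\,q(y_\lambda)^2\,|d(y_\lambda)|^2\ge c\|q\|^2.$$

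*Proof.* Subdivide $\Gamma_0$ into graphs over the coordinate axes. Consider a row or column of blocks crossing one of these graphs. Take a window of bounded length around the crossing, with its first $L$ blocks on one side and its last block on the other.

The first $L$ means of $p$ equal one one-sided limit up to $O(\ell)$, and the last mean equals the other up to $O(\ell)$. Summing the $L$-th differences $L$ times bounds the jump by $C(\max|c_\lambda|+\ell)$. So the window contains an index with $|c_\lambda|\ge c$. This index belongs to $\mathcal E$, since $c_\lambda=O(\ell)$ outside $\mathcal E$.

Summing over the rows or columns bounds the left side below by
$$c\int_{\Gamma_0}q^2|d|^2-O(\ell)\|q\|^2.$$
The field $d$ has at most one zero, so the integral is positive for $q\neq0$. Compactness gives the claim, uniformly over compact sets of poses. ∎

## Appendix B: Proof of Theorem 1

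We may assume that $x$ is smaller than an absolute constant, since otherwise both bounds are trivial. Put $\gamma=|t_3|$. In the singular bases of $N$, write
$$N=\begin{bmatrix}1&0&0\\0&\gamma&0\end{bmatrix},\qquad N'=\begin{bmatrix}a_1&a_2&a_3\\b_1&b_2&b_3\end{bmatrix}.$$
The coefficients of $q_{N'}$ show that
$$b_1,\quad b_3,\quad b_2-\gamma a_1,\quad \gamma a_2,\quad \gamma a_3\quad\text{are all }O(x). \tag{12}$$
We first prove
$$N'N'^\top=NN^\top+O(x),\qquad |t_3'|=\gamma+O(x). \tag{13}$$
Fix a large absolute constant $C_2$.

*Case $\gamma\le C_2x$.* The second row of $N'$ is $O(x)$. Together with $\|N'\|=1$, this gives (13).

*Case $\gamma>C_2x$.* Put $D=\mathrm{diag}(1,\gamma)$. By (12), $D^{-1}N'=a_1D^{-1}N+O(x/\gamma)$. Both $N$ and $N'$ have norm one, so $|a_1|=1+O(x/\gamma)$. Thus
$$D^{-1}N'=\pm D^{-1}N+O(x/\gamma). \tag{14}$$
The product of the singular values of $N'$ is therefore $\gamma(1+O(x/\gamma))$. This is the second claim in (13).

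The off-diagonal entry of $N'N'^\top$ is $\sum_ja_jb_j=O(x)$. Its lower diagonal entry is $\gamma^2+O(x)$, and its trace is $1+t_3'^2$. This gives the first claim.

By (3) and (13), $t_\perp't_\perp'^\top-t_\perp t_\perp^\top=O(x)$. For any vectors $a,b$,
$$\|aa^\top-bb^\top\|\ge\tfrac12|a-b|\,|a+b|.$$
If the sign of $b$ makes $|a-b|\le|a+b|$, then also $|a+b|\ge|b|$. Hence $t'_\perp=\pm t_\perp+O(\Delta_t(x))$. Choose the member of the orbit of $\theta$ for which the signs of $t_\perp$ and $t_3$ agree with those of $t'$, and, in the second case, the sign in (14) is positive. Then $|t'-t|\lesssim\Delta_t(x)$.

In the first case $\Delta_R(x)\asymp1$, so the rotation bound is trivial. In the second case, in the left singular basis,
$$D^{-1}Wt^\wedge(R'-R)=D^{-1}(N'-N)+D^{-1}W(t-t')^\wedge R'=O(\Delta_t(x)/\gamma).$$
The rows of $D^{-1}Wt^\wedge$ are orthonormal. So $R'^\top$ and $R^\top$ agree to this order on two orthonormal vectors, and hence on their cross product. ∎

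## Appendix C: Proof of Theorem 2

Let $B^o$ be the map $B$ computed from $z^o$, and put $X_\lambda(M)=[z^{o\top}M\tilde y]_\lambda$. Throughout, $\|M\|_{\rm F}\le1$. By (8), $B^o(N)=0$.

*The signal.* Outside $\mathcal E$ we have $[z^o]_\lambda=O(\ell)$, which the threshold removes. On $\mathcal E$, equations (5), (7) and (11) give
$$T([z^o]_\lambda)=c_\lambda d(y_\lambda)+O(\tau),\qquad X_\lambda(M)=c_\lambda\frac{q_M(y_\lambda)}{\rho(y_\lambda)}+O(\ell\|q_M\|+\ell^L).$$
The term $\ell^L$ comes from the smooth function $H^\top M\tilde y$.

The field $\rho d$ is affine. Hence $q_M\rho d$ is a vector of cubic polynomials with coefficients $O(\|q_M\|)$. The inner product of $\ell B^o(M)$ with this coefficient vector is
$$\ell\sum_{\mathcal E}c_\lambda^2q_M(y_\lambda)^2|d(y_\lambda)|^2+O(\tau\|q_M\|^2+\ell^L\|q_M\|).$$
Since $\tau\to0$, Lemma 2 yields
$$\|q_M\|\lesssim\ell|B^o(M)|+\ell^L. \tag{15}$$

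*The noise.* Lemma 1(d), Assumption 3 and a union bound give $\max_\lambda|[\varepsilon]_\lambda|\le\tau/2$ with probability tending to one. On this event only indices in $\mathcal E$ contribute to $B$.

Put $V_\lambda=T([z]_\lambda)-T([z^o]_\lambda)$. The map $T$ is 1-Lipschitz, so $|V_\lambda|\le|[\varepsilon]_\lambda|$. Then
$$B(M)-B^o(M)=\sum_{\mathcal E}\phi(y_\lambda)\otimes\Big(T([z^o]_\lambda)[\varepsilon^\top M\tilde y]_\lambda+V_\lambda[\varepsilon^\top M\tilde y]_\lambda+V_\lambda X_\lambda(M)\Big).$$

The first sum is linear in $\varepsilon$ and has $O(1/\ell)$ bounded deterministic coefficients. By Lemma 1(a,d), it is $O_p(\eta/\sqrt\ell)$. By Cauchy–Schwarz, the second has expected norm $O(\eta^2/\ell)$. Both bounds hold for all $M$ at once, by linearity. The third is $O_p(\eta/\ell)(\|q_M\|+\ell^L)$. Hence, uniformly in $M$,
$$\ell|B(M)-B^o(M)|\le O_p(\eta\sqrt\ell+\eta^2)+O_p(\eta)\|q_M\|. \tag{16}$$

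*Conclusion.* Since $q_N=0$, the definition of $\hat M$ gives
$$\ell|B(\hat M)|\le\ell|B(N/\|N\|_{\rm F})|=O_p(\eta\sqrt\ell+\eta^2).$$
Combine this with (15) and (16), use $\ell^L\le\eta\sqrt\ell$, and absorb the term $O_p(\eta)\|q_{\hat M}\|$. We obtain $\|q_{\hat M}\|=O_p(\eta\sqrt\ell+\eta^2)$.

Rescaling $\hat M$ to operator norm one changes this by a factor of at most $\sqrt2$, so Theorem 1 applies. Finally, $\ell^{2s-2}\le\ell^{s-1/2}$ when $s\ge3/2$. ∎

## Appendix D: Proof of Theorem 3

Quantities without a pose subscript are evaluated at $\theta^o$. A superscript $o$ on $r$, $w$ or $Z$ means that $z$ is replaced by $z^o$. Thus $w^o=p|d|$. Put
$$g=\partial r^o=w^ob-n^\top\partial H,\qquad F_0=\langle g,g\rangle_*,\qquad \Sigma=\mathrm{Cov}(n^\top\varepsilon).$$
The unknown depths move the data freely in the directions $v(y_i)$. Eliminating these directions from the Gaussian information gives $F=g^\top\Sigma^{-1}g$. Lemma 1(a) and $|n|=1$ give $\Sigma\asymp K$. The same comparison holds for the covariances of $n_\theta^\top\varepsilon$ and $v_\theta^\top\varepsilon$, uniformly near $\theta^o$.

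### D.1 Near independence of the two noise components

For $\varphi\in C_c^\infty(\mathbb R^2)$, put $C_\varphi^\pm=\Lambda^{\pm s}\varphi\Lambda^{\mp s}-\varphi$. The Fourier kernel of this operator is bounded by
$$C|\hat\varphi(\omega-\omega')|\,\frac{(1+|\omega-\omega'|)^{s+1}}{1+|\omega'|}.$$
For $A\ge2$, the part with $|\omega'|\le A$ has squared Hilbert–Schmidt norm $O(\log A)$. The rest has operator norm $O(1/A)$, by Young's inequality. So $C_\varphi^\pm$ is compact on $L^2$. Taking $A=m$ shows that its restriction to any $m$-dimensional subspace has Hilbert–Schmidt norm $O(\sqrt{\log m})$.

Extend $n_\theta$ and $v_\theta$ to $\mathbb R^2$ using one cutoff equal to one on $\Omega$. They remain orthogonal and have length at most one. Let $U_a=\Lambda^{-s}\mu_a$, so that $\|U_a\|^2\le a^\top Ka$. The covariance of $a^\top(n_\theta^\top\varepsilon)$ and $a'^\top(v_\theta^\top\varepsilon)$ equals
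$$\sum_{j=1}^2\big\langle(n_{\theta j}+C^-_{n_{\theta j}})U_a,\ (v_{\theta j}+C^-_{v_{\theta j}})U_{a'}\big\rangle_{L^2}.$$
The white noise contributes nothing, and the term without a commutator vanishes, both because $n_\theta^\top v_\theta=0$. Hence the cross-covariance matrix $X$ satisfies $\|K^{-1/2}XK^{-1/2}\|_{\rm F}^2\lesssim\log m$. Gaussian conditioning now gives
$$\mathbb E\,\big\|\mathbb E[n_\theta^\top\varepsilon\mid v_\theta^\top\varepsilon]\big\|_*^2\lesssim\log m. \tag{17}$$
The conditional covariance is $\lesssim K$.

### D.2 The information matrices

Lemma 1(c) gives $F_0\lesssim\delta^{-2}I_5$. For the reverse bound, take a unit vector $\xi\in\mathbb R^5$ and put $q=\det[N\tilde y,(\partial_\xi N)\tilde y]$. The motion is oblique, so Theorem 1 applied to nearby poses gives $\|q\|\ge c$. Also $|b\xi|=|q|/|N\tilde y|^2$. By (11) and Lemma 2, $\sum_\lambda[g\xi]_\lambda^2\gtrsim1/\ell$. Lemma 1(d) then gives $F_0\asymp\delta^{-2}I_5$.

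Let $F_1$ be the information in the submodel of part (b), whose mean is $H_\theta+w^ov_\theta$. Let $F_2=\mathrm{Cov}\langle g,n^\top\varepsilon\rangle_*$. We claim that
$$F,\ F_1,\ F_2\quad\text{all equal }F_0+o(\delta^{-2}). \tag{18}$$

Fix $\xi$. Put $a=K^{-1}g\xi$ and $u=\Lambda^{-2s}\mu_a$, so that $g\xi=u+\sigma^2a$ on the grid. The sequence $\delta\mu_a$ is bounded in $H^{-s}$. Let $\mu$ be a weak limit along a subsequence. Since $s>1$, the functions $\delta u$ converge uniformly on $\Omega$ to $u_\infty=\Lambda^{-2s}\mu$.

The function $g\xi$ is bounded, and the mean square of $\delta\sigma^2a$ is $O(1/m)$. Hence $u_\infty=0$ on $\Omega$. It follows that
$$\|\mu\|_{H^{-s}}^2=\lim\langle\delta\mu_a,u_\infty\rangle=0.$$
So $\delta U_a\to0$ weakly. By compactness, $\|C^\pm_{n_j}U_a\|=o(1/\delta)$. Therefore
$$\|n\mu_a\|_{H^{-s}}\le\|U_a\|+o(1/\delta),\qquad \|nu\|_{H^s}\le\|U_a\|+o(1/\delta).$$

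Recall that $\xi^\top F_0\xi=\|U_a\|^2+\sigma^2|a|^2$. The first inequality gives $\xi^\top F_2\xi=a^\top\Sigma a\le\xi^\top F_0\xi+o(\delta^{-2})$. The derivative of the submodel mean is $-ng$ plus a smooth function. So the second inequality and (2) give $\xi^\top F_1\xi\le\xi^\top F_0\xi+o(\delta^{-2})$. Finally,
$$\xi^\top F_1\xi\ \ge\ \xi^\top F\xi\ \ge\ 2a^\top g\xi-a^\top\Sigma a\ =\ \xi^\top(2F_0-F_2)\xi.$$
These inequalities and polarization prove (18).

### D.3 The matrix $Z_\theta$

Fix $c_0>0$ with $\delta+\eta^2\le m^{-2c_0}$ for large $m$. Consider a deterministic $\theta$ with $\vartheta=|\theta-\theta^o|\le m^{-c_0}$. We write $\tilde O$ for a bound that holds up to powers of $\log m$, with probability at least $1-m^{-A}$ for any prescribed $A$. The rounding lattice has polynomially many points. Such bounds therefore hold at all its relevant points simultaneously, and so at the rounded iterates.

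Call the union of the $\ell_-$-blocks within $C\ell_+$ of $\Gamma$ the *tube*. It has area $O(\ell_+)$ and contains $\tilde O(1/\ell)$ blocks. Outside it, $w_\theta^o-S_{\ell_+}w_\theta^o=O(\ell_+)$, so $\mathcal Tw^o_\theta=0$ there.

The mean square of $w^o-S_{\ell_+}w^o-\mathcal Tw^o$ has four contributions:

- $O(\ell_+^2)$ from outside the tube;
- $O(\tau^2\ell_+)$ from thresholding inside it;
- $O(\ell/\log m)$ from averaging over blocks that meet $\Gamma$, which is zero when $\ell_-=h$;
- $O(\ell_-^2/\ell_+)$ from averaging over the other blocks of the tube.

Each is $o(\ell)$. Also $\|S_{\ell_+}w^o\|_*=o(1/\delta)$, by Lemma 1(c). Moreover, $Z^o_\theta-Z^o$ is $O(\vartheta)$ and is supported in the tube. Lemma 1(a,b) therefore gives
$$\|Z^o-g\|_*=o(1/\delta),\qquad \|Z_\theta^o-Z^o\|_*=\tilde O(\vartheta/\delta). \tag{19}$$

Next consider the noise. Each value of $A_{\ell_-}(I-S_{\ell_+})$ is a filter with zero sum, bounded absolute sum and support diameter $O(\ell_+)$. After multiplication by a component of $v_\theta$, its Fourier transform is $O(\min\{1,\ell_+(1+|\omega|)\})$. Its Euclidean norm is $O(h/\ell_-)$. Integrating against the Matérn spectrum and adding the white noise gives
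$$\max\big|A_{\ell_-}(I-S_{\ell_+})(v_\theta^\top\varepsilon)\big|=\tilde O(\eta+\ell)=o(\tau).$$

Put $Y=Z_\theta-Z_\theta^o$. It is a function of $v_\theta^\top\varepsilon$ alone. With the stated probability it is supported in the tube, and its columns lie in a deterministic space of dimension $\tilde O(1/\ell)$. Lemma 1(b) gives
$$\|Y\|_*=\tilde O\big((\eta+\ell)/\delta\big).$$
Condition on $v_\theta^\top\varepsilon$ and use (17). This gives
$$\langle Y,n_\theta^\top\varepsilon\rangle_*=\tilde O\big((\eta+\ell)/\delta\big). \tag{20}$$
The projection of $(v_\theta^\top\varepsilon)b_\theta$ onto the deterministic space has norm $\tilde O(\ell^{-1/2})=\tilde O(\eta/\delta)$. Since $\eta\ell\lesssim\delta$,
$$\langle Y,(v_\theta^\top\varepsilon)b_\theta\rangle_*=\tilde O\big((\eta^2+\delta)/\delta^2\big). \tag{21}$$

### D.4 The iteration

We have $r_\theta=r^o_\theta+n_\theta^\top\varepsilon$ and $\partial r_\theta=\partial r^o_\theta+(v_\theta^\top\varepsilon)b_\theta$. Also $r^o_{\theta^o}=0$. Taylor's formula and Lemma 1(c) give
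$$\|\partial r^o_\theta-g\|_*\lesssim\vartheta/\delta,\qquad \|r^o_\theta-\partial r^o_\theta\,(\theta-\theta^o)\|_*\lesssim\vartheta^2/\delta.$$
Together with (19)–(21), these imply
$$J_\theta:=\langle Z_\theta,\partial r_\theta\rangle_*=F_0+o(\delta^{-2}),$$
$$\langle Z_\theta,(v_\theta^\top\varepsilon)b_\theta\rangle_*=\tilde O\big((\delta+\eta^2)/\delta^2\big),$$
$$\langle Z_\theta,n_\theta^\top\varepsilon\rangle_*=\langle Z^o,n^\top\varepsilon\rangle_*+\tilde O\big((\vartheta+\eta+\ell)/\delta\big).$$
Substituting in (10) gives
$$\theta^+-\theta^o=-J_\theta^{-1}\langle Z^o,n^\top\varepsilon\rangle_*+\tilde O\big(\vartheta^2+\vartheta(\delta+\eta^2)+\delta(\eta+\ell)\big). \tag{22}$$

The first term is $\tilde O(\delta)$. By Theorem 2, the initial error is at most $(\delta+\eta^2)\log m$ with probability tending to one. Rounding errors are $o(\delta)$. By induction, the error after $j$ steps is $\tilde O(\delta+\eta^{2j+2})$.

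For $j=\lceil1/(4s-4)\rceil$ we have $(2j+2)(s-1)>s-1/2$. The remainder in the last application of (22) is then $o(\delta)$. By (18) and (19),
$$\hat\theta-\theta^o=-F^{-1}\langle g,n^\top\varepsilon\rangle_*+o_p(\delta). \tag{23}$$
The inner product is centred Gaussian with covariance $F_2=F+o(\delta^{-2})$. This proves (a).

For (b), let $|\theta-\theta^o|=O(\delta)$. The submodel mean then differs from its linearization by $O(\delta)$ in $\|\cdot\|_*$. By (18), the submodel is locally asymptotically normal in the parameter $F^{1/2}(\theta-\theta^o)$, with identity information. The Hájek–Le Cam local minimax theorem [15, Section 8.7] bounds the limiting risk below by that of the standard Gaussian shift. This is the stated inequality.

The normal component of the derivative of the submodel mean is $-g$. So the leading term of (23) has covariance $F^{-1}F_0\to I_5$ with the submodel score. By Le Cam's third lemma, $F^{1/2}(\hat\theta-\theta)$ is asymptotically standard normal along every bounded sequence of local alternatives. This gives equality. ∎

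## Appendix E: Proof of Theorem 4

(a) For $\theta'$ near $\theta$, put $p'=p\rho'/\rho$. Assumption 1 continues to hold. The vector $\rho d$ is $N\tilde y$ turned by a right angle, and
$$z^{o\prime}-z^o=H'-H+(p/\rho)(\rho'd'-\rho d).$$
Lemma 1(a) gives
$$\|z^{o\prime}-z^o\|_*\lesssim\|R'-R\|+\|N'-N\|\,\|p\|_*. \tag{24}$$
The total variation distance between the two Gaussian laws is at most half the left side. It therefore suffices to find poses within $O(c_1)$ of $\theta$ with $\|N'-N\|\lesssim c_1x$, for a small constant $c_1$. We describe them for $t_3\ge0$. For $t_3<0$, negate both translations.

*Changing the inclination.* In (6), keep $\mathbf k$ and $R_0$ fixed. Replace $\alpha$ by $\alpha'\in[0,\pi/2]$ with $|\alpha'-\alpha|=c_1\Delta_t(x)$. Then
$$\|N'-N\|=|\cos\alpha'-\cos\alpha|\le c_1\Delta_t(x)\big(|t_\perp|+c_1\Delta_t(x)\big)\lesssim c_1x.$$
The orbit of $\theta$ has translations $\pm G(\pm\alpha)e_3$. Its rotations are $G(\pm\alpha)R_0$ and $G(\pm\alpha)QR_0$. Every $G(\beta)Q$ is a half-turn, so rotations of the two types stay far apart. Hence the translations, and also the rotations, of the two orbits are separated by $\gtrsim c_1\Delta_t(x)$.

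This proves the claim for translations. It also proves the claim for rotations when $|t_3|\ge1/2$.

*Turning about a singular direction.* Let $|t_3|<1/2$, so that $\Delta_R(x)\asymp x/(|t_3|+x)$. Keep $t$ and put $R'=G'R$. Here $G'$ is the rotation by $\beta=c_1x/(|t_3|+x)$ about the leading right singular vector of $Wt^\wedge$. Only the second singular component of $Wt^\wedge$ is affected, so
$$\|N'-N\|\le|t_3|\beta\le c_1x.$$
For $|t_3|<1/2$, the four rotations in an orbit are separated by an absolute constant. The rotations of the two orbits are therefore separated by $\gtrsim\beta$.

(b) For the pose $(QR,Qt)$ we have $\rho'=\rho$, $t_3'=t_3$, $H'=-H$ and $d'=-d$. Put $p'=c_2-p$ with $c_2=\inf p+\sup p$. This scene satisfies Assumption 1 and has the same contours as $p$. Moreover,
$$z^{o\prime}-z^o=-2H-c_2d.$$
This is a fixed smooth function, so its $\|\cdot\|_*$ norm is bounded in $m$. The total variation distance between the two laws stays bounded away from one. ∎
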